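# Exact Asymptotics and Spurious Inhibition in Block-Structured Point Process Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of event streams are often fitted with a number of nodes comparable to the observation time $T$. We determine the exact limit in this regime of the convex estimator of Lyu, Wang and Lin, with unit weights, an $\ell_1$ penalty of order $T^{-1/2}$ and a fixed ridge penalty. The network consists of a fixed recurrent circuit, which contains the fitted node, and many independent copies of a finite block, all of which may send weak edges into the circuit. The links are bounded, and the interactions inside the circuit and the blocks may have any sign and strength. The limit couples a Gaussian denoising problem to a nonlinear convolution equation in time. It shows that the estimator can create inhibitory edges. For independent Poisson nodes fitted with an exponential kernel, the estimated self-interaction converges to a strictly negative number, while all other estimated edges into that node vanish.

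**Keywords:** graphical models; temporal point processes; proportional asymptotics; universality; feedback bias

## 1 Introduction

Point process models are a standard tool for inferring connections among neurons from their spike trains (Pillow et al., 2008). Lyu, Wang and Lin (2021) proposed the temporal point process graphical model to study excitation and inhibition between two olfactory regions. They fitted it by a penalized convex loss and obtained an error of order $\sqrt{s\log(p\vee T)/T}$ per node, for $p$ nodes of in-degree at most $s$. They left open the choice of the penalty and the uncertainty of the estimates. Both questions concern the distribution of the estimator, which a bound up to constants does not describe. Moreover, $p/T$ reaches $0.3$ in their simulations, and when a neuron has many weak inputs the bound does not tend to zero.

In this article we find that distribution when $p/T$ has a positive limit, for a class of networks that includes their block design. The fitted node lies in a fixed circuit, which may receive edges of size $p^{-1/2}$ from all other nodes. These other nodes form independent identical blocks. The penalty has an $\ell_1$ part of order $T^{-1/2}$ and a fixed, arbitrarily small ridge part. Theorem 1 gives the limits of the circuit coefficients, the distribution of the remaining coefficients, the fitted intensity and the prediction loss. It requires neither sparsity of the fitted row nor weak interactions inside the circuit or the blocks.

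The limit contains a smoothing term that carries the noise of each spike to nearby times. Covariates driven by that spike are then used to cancel it. Theorem 2 shows that this produces false inhibitory edges of constant size into a node that has no inputs, when the nodes outside the circuit are Poisson. For the exponential kernel this happens at every limiting ratio $p/T$. For the kernels of Lyu, Wang and Lin it happens at every sufficiently small positive ratio.

Existing high-dimensional theory for these models provides error bounds (Hansen et al., 2015; Bacry et al., 2020; Cai et al., 2024), tests (Wang et al., 2025) and graph recovery (Linkerhägner et al., 2026; Mossel and Sridhar, 2026). It concerns regimes where sparsity or low rank permits consistent recovery. To our knowledge, no exact limit for a nonlinear point process estimator was known in the proportional regime.

For independent observations, such limits were obtained by Bayati and Montanari (2012), El Karoui et al. (2013), Thrampoulidis et al. (2018) and Sur and Candès (2019). In Gaussian logistic regression, the maximum likelihood estimates of null coefficients remain centered at zero (Zhao et al., 2022). Lahiry and Sur (2024), Atanasov et al. (2024) and Mallory et al. (2025) treat linear or logistic regression with dependent designs. Our design is non-Gaussian and evolves in continuous time, its covariance need not factor over time and nodes, and some of its columns are driven by the response. The closest precedent for Theorem 2 is Mikusheva and Sølvsten (2025). They show that feedback makes linear least squares inconsistent with many autocorrelated regressors, an effect related to the bias of Nickell (1981).

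The proof borrows tree expansions from Bayati et al. (2015) and Jones and Pesenti (2024). Replacing a random matrix by a Gaussian map plus the adjoint of another follows ideas of Yang (2020) and Celentano et al. (2025). We develop these tools for stationary processes.

Section 2 describes the model. Section 3 presents the estimator and the main theorem, and Section 4 treats spurious inhibition. Section 5 concludes, and the proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for a Euclidean, $L^2$ or operator norm. For a stationary process $v$, $\mathbb E v$ means $\mathbb E v(0)$. Convolution with a measure is $(R*\psi)(t)=\int R(t-s)\psi(ds)$. Constants $c$ do not depend on $T$ and may change between lines.

## 2 The Point Process Graphical Model

A temporal point process graphical model has intensities
$$\lambda_j(t)=h_j\Big(\mu_j+\sum_k\int_{s<t}\omega_{jk}(t-s)\,dN_k(s)\Big).$$
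Let $N^1,\dots,N^n$ be independent copies of a stationary model with $m$ nodes. We call them *blocks*. For a kernel $\kappa$, the centered influence process of block $a$ and its covariance are
$$x_a(t)=\int_{s<t}\kappa(t-s)\,dN^a(s)-\mathbb E\int_{s<t}\kappa(t-s)\,dN^a(s),\qquad C(u)=\mathbb E[x_a(u)x_a(0)^\top].$$
The remaining $d$ nodes form the *circuit*, so $p=nm+d$. Their intensities are
$$\lambda^T_l(t)=h_l\Big(\mu_l+\sum_{k=1}^d\int_{s<t}\omega_{lk}(t-s)\,dN^T_k(s)+\zeta^T_l(t)\Big),\qquad \zeta^T_l=\frac1{\sqrt n}\sum_{a=1}^n\langle\beta_a^{(l)},x_a\rangle. \tag{1}$$
Here $\beta_a\in\mathbb R^{m\times d}$ has columns $\beta_a^{(l)}$. Centering $x_a$ amounts to choosing the backgrounds so that the mean input stays bounded. We estimate the edges into node $1$ of the circuit, the *target*.

**Assumption 1.**

1. All links are nonnegative, Lipschitz and bounded by $h_{\max}$. The link $h=h_1$ of the target has a continuous, strictly positive derivative.
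2. The transfer functions inside the blocks and inside the circuit are bounded and supported on $[0,L]$. The kernel is measurable and $|\kappa(u)|\le ce^{-u/c}$.
3. The matrices $\beta_a$ are nonrandom and uniformly bounded. Their empirical distribution converges weakly to the law of a random matrix $\beta$.
4. As $T\to\infty$, $n/T\to\gamma\in(0,\infty)$. The block model, the kernel and the internal parameters of the circuit are fixed.

The block design of Lyu, Wang and Lin is the case $m=d=5$, $\beta=0$, and any node can serve as the target. Both of their simulation settings satisfy the conditions on the links and the kernel.

We construct all processes on the real line by thinning (Brémaud and Massoulié, 1996). Each node has a Poisson noise on $\mathbb R\times[0,h_{\max}]$ and fires at the points below its intensity. A gap of length $L$ in the noise of a block, or of the circuit, erases its internal memory. Thus each block is a function of its own noise, and the circuit is a function of its noise $\Pi$ and its input $\zeta^T$.

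## 3 Estimation

### 3.1 The Estimator

Fix the set $S\subset[d]$ of circuit nodes used as covariates, usually $S=[d]$. Let $z^T_l(t)=\int_{s<t}\kappa(t-s)\,dN^T_l(s)$ for $l\in S$. For $\mu\in\mathbb R$, $\theta\in\mathbb R^S$ and $b_a\in\mathbb R^m$, put
$$\eta(t)=\mu+\langle\theta,z^T(t)\rangle+n^{-1/2}\sum_a\langle b_a,x_a(t)\rangle .$$
The row of edge weights is $B=(\theta,b/\sqrt n)$. With $H'=h$, $\alpha>0$ and $\tau\ge0$, let $(\hat\mu,\hat\theta,\hat b)$ minimize
$$\frac1T\int_0^T\big\{H(\eta(t))\,dt-\eta(t)\,dN^T_1(t)\big\}+\frac{\tau}{\sqrt n}\|B\|_1+\frac\alpha2\|B\|^2. \tag{2}$$
This is the naively weighted estimator of Lyu, Wang and Lin, with a free intercept and an added ridge term. Because the intercept is free, centering $x_a$ does not affect the estimated edges. We write $\hat\eta$ for the fitted predictor and define the scores
$$\hat s_a=\frac{\sqrt n}{T}\int_0^Tx_a(t)\{dN^T_1(t)-h(\hat\eta(t))\,dt\}.$$

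### 3.2 The Limiting System

Let $\Omega_1$ be a probability space carrying $\beta$ and an independent sequence of standard normal variables. The first $m$ of these form a vector $g_0$. Let $(e_k)$ be an orthonormal basis of $\mathcal H_1=L^2(\Omega_1)$.

Let $\Omega_2$ be generated by $\Pi$ and independent centered stationary Gaussian processes $\xi_k$ with covariance $C$. By shifting time, we regard the elements of $\mathcal H_2=L^2(\Omega_2)$ as stationary processes. For $y\in\mathcal H_1^m$, set $\mathcal Gy=\sum_k\langle\mathbb E[ye_k],\xi_k\rangle$. These processes are jointly Gaussian, with
$$\mathbb E[(\mathcal Gy)(t)(\mathcal Gy')(s)]=\mathbb E[y^\top C(t-s)y'].$$
Let $N_l$, $\lambda_l$ and $z$ refer to the circuit (1) driven by the inputs $\zeta_l=\mathcal G\beta^{(l)}$.

Let $\mathcal M$ be the space of random measures $v(t)\,dt+r\,dN_1(t)$ with $v\in\mathcal H_2$ and $r\in\mathbb R$. On $\mathcal M$ define the matrix-valued form
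$$[\psi,\psi']=\gamma\,\mathbb E\int_{s\in[0,1]}\int_{t\in\mathbb R}C(t-s)\,\psi(dt)\psi'(ds)
=\lim_{T\to\infty}\frac\gamma T\,\mathbb E\Big[\int_0^Tx\,d\psi\int_0^Tx^\top d\psi'\Big], \tag{3}$$
where $x$ is an independent copy of $x_1$.

Put $\rho(y)=\tau\|y\|_1+\alpha\|y\|^2/2$. The unknowns are three positive semidefinite $m\times m$ matrices $\Sigma,\Gamma,\Lambda$ and a linear map $A:\mathbb R^{m\times d}\to\mathbb R^m$. They determine a random vector
$$b=\arg\min_{y\in\mathbb R^m}\big\{\rho(y)+\tfrac12y^\top\Gamma y-\langle y,A\beta+g\rangle\big\},\qquad g=\Sigma^{1/2}g_0. \tag{4}$$
They also determine $\mu$, $\theta$ and $\eta\in\mathcal H_2$ through
$$\eta=\mu+\langle\theta,z\rangle+\mathcal Gb-R*\psi,\qquad \psi=h(\eta)\,dt-dN_1,\qquad R(u)=\operatorname{tr}\{\Lambda C(u)\}, \tag{5}$$
$$\mathbb E[h(\eta)-\lambda_1]=0,\qquad \mathbb E[z\{h(\eta)-\lambda_1\}]+\alpha\theta=0. \tag{6}$$
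The system is closed by
$$\Sigma=[\psi,\psi],\qquad \Lambda\Sigma=\gamma\,\mathbb E[bg^\top],\qquad \mathcal G^*\{h(\eta)-\lambda_1\}=\Gamma b-A\beta, \tag{7}$$
where $\mathcal G^*$ is the adjoint of $\mathcal G:\mathcal H_1^m\to\mathcal H_2$.

### 3.3 Theoretical Guarantees

**Theorem 1.** *Under Assumption 1, for every $\alpha>0$ and $\tau\ge0$, the system (4)–(7) has a solution, and (2) has a unique minimizer with probability tending to one. For any solution, the following hold in probability, with distributions converging in the 2-Wasserstein distance.*

*(a) $(\hat\mu,\hat\theta)\to(\mu,\theta)$.*

*(b) The empirical distribution of $(\beta_a,\hat b_a,\Gamma\hat b_a+\hat s_a)$, $a\in[n]$, converges to the law of $(\beta,b,A\beta+g)$.*

*(c) The empirical distribution of $(\hat\eta(t),\lambda_1^T(t))$, $t\in[0,T]$, converges to the law of $(\eta(0),\lambda_1(0))$.*

*(d) The unpenalized loss of the estimator on an independent recording of length $T$ converges to $\mathbb E[H(\eta_0)-\eta_0\lambda_1]$, where $\eta_0=\mu+\langle\theta,z\rangle+\mathcal Gb$.*

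*In particular, these limits do not depend on the chosen solution.*

The block model enters the limit only through its covariance $C$. If $S=[d]$ and $\omega_{1l}=\theta^*_l\kappa$, the squared error of the whole row converges to
$$\|\theta-\theta^*\|^2+\mathbb E\|b-\beta^{(1)}\|^2.$$
This expression and (d) are exact oracle criteria for comparing penalties $(\alpha,\tau)$.

Part (b) describes the uncertainty. After the score correction, the weak coefficients are distributed as a linear function of the true weights plus Gaussian noise. For $m=d=1$, equation (4) is soft thresholding of $A\beta+g$ at level $\tau$, followed by division by $\alpha+\Gamma$.

The term $-R*\psi$ in (5) is the overfitting, and it is absent on new data. For independent observations it is a multiple of the residual of the same observation. Here it spreads each residual over earlier and later times.

## 4 Spurious Inhibition

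We now consider a target with no inputs. The fitted model is then correctly specified, and the penalties shrink toward the true row, which is zero.

**Assumption 2.** The blocks are single Poisson nodes of positive rate, $\beta_a=0$ for all $a$, and $S$ is nonempty. The only edges in the circuit go from the target to the nodes $l\ge2$, whose links are strictly increasing. The functions $\kappa$ and $\omega_{l1}$, $l\ge2$, are nonnegative, and are positive on some interval $(0,\epsilon)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\alpha>0$ and $\tau\ge0$. Suppose that either $\kappa(u)=e^{-u}$ or $\gamma$ is sufficiently small. Then some coordinate of $\hat\theta$ converges in probability to a strictly negative constant, whereas $\max_a|\hat b_a|/\sqrt n\to0$ in probability.*

Two cases illustrate the result.

- For $d=1$, the true graph is empty, but the estimator reports self-inhibition. With probability tending to one, it is the largest estimated edge into the target in absolute value.
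- For $d=2$ and $S=\{2\}$, the only true edge is the excitation $1\to2$, and no self-interaction is fitted. The estimator reports an inhibition $2\to1$, which closes a negative feedback loop that does not exist.

The false edge has constant size, so no vanishing threshold removes it. This does not conflict with consistency results for sparse rows, which use a penalty larger than ours by a factor of order $\sqrt{\log p}$.

## 5 Conclusion and Future Work

We have obtained the exact limit of a convex estimator for block-structured point process graphical models when the dimension is proportional to the observation time. Temporal dependence turns the usual overfitting correction into a convolution. Combined with feedback from the response to the covariates, it can create inhibitory edges.

The proof needs $\alpha>0$, so the pure Lasso and the unpenalized estimator are not covered. It also needs independent blocks that receive no input from the circuit, which excludes the chain design of Lyu, Wang and Lin. Finally, turning Theorem 1(b) into confidence intervals requires estimates of $\Sigma$, $\Gamma$ and $A$, which we have not constructed.

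## References

Atanasov, A., Zavatone-Veth, J. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv preprint.

Bacry, E., Bompaire, M., Gaïffas, S. and Muzy, J.-F. (2020). Sparse and low-rank multivariate Hawkes processes. *J. Mach. Learn. Res.* 21.

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.

Cai, B., Zhang, J. and Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* 119.

Celentano, M., Cheng, C., Pananjady, A. and Verchand, K. (2025). State evolution beyond first-order methods I. arXiv preprint.

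El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Hansen, N., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21.

Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv preprint.

Lahiry, S. and Sur, P. (2024). Universality in block dependent linear models with applications to nonparametric regression. *IEEE Trans. Inform. Theory* 70.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

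Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Lyu, Y., Wang, H. and Lin, W. (2021). Temporal point process graphical models. arXiv:2110.11562.

Mallory, M., Huang, K. H. and Austern, M. (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. *Conference on Learning Theory*.

Mikusheva, A. and Sølvsten, M. (2025). Linear regression with weak exogeneity. *Quant. Econ.* 16.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Pillow, J. et al. (2008). Spatio-temporal correlations and visual signalling in a complete neuronal population. *Nature* 454.

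Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.

Wang, X., Kolar, M. and Shojaie, A. (2025). Statistical inference for networks of high-dimensional point processes. *J. Amer. Statist. Assoc.* 120.

Yang, G. (2020). Tensor programs III: neural matrix laws. arXiv preprint.

Zhao, Q., Sur, P. and Candès, E. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* 28.

## A Appendix

The proof of Theorem 1 has three parts. We first solve the limiting system. We then identify a limit of the design operator. Finally, we turn a solution of the system into an approximate critical point of (2). Two ancillary lemmas are proved in Section A.5.

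Give $[n]$ and $[0,T]$ their uniform probability measures. The design operator and its adjoint are
$$(Xy)(t)=n^{-1/2}\sum_a\langle x_a(t),y_a\rangle,\qquad (X^*v)_a=\frac{\sqrt n}T\int_0^Tx_a(t)v(t)\,dt.$$
We define $X^*dN_1^T$ by the same formula with $dN_1^T$ in place of $v\,dt$.

Let $\mathcal K$ be any linear map from $\mathcal M$ to $m$-vectors in the closed linear span of the normal variables on $\Omega_1$, such that
$$\mathbb E[\mathcal K\psi\,(\mathcal K\psi')^\top]=[\psi,\psi'].$$
Such maps exist because (3) is positive semidefinite and $\mathcal M$ is separable. The restriction of $\mathcal K$ to $\mathcal H_2$ is bounded, since $C$ is integrable. Let $\mathcal K^*$ be its adjoint, and define
$$\mathcal X=\mathcal G+\mathcal K^*,\qquad \mathcal X^*dN_1=\mathcal K\,dN_1+\mathcal G^*\lambda_1 .$$

**Proposition 1.** *Under Assumption 1, the system (4)–(7) has a solution.*

**Proposition 2.** *Under Assumption 1, for every such $\mathcal K$ there are closed subspaces $\mathcal H_i^\circ\subset\mathcal H_i$ and a notion of convergence $u^T\rightsquigarrow u$ with the following properties. Here $u^T$ is a random function on $[n]$ and $u\in\mathcal H_1^\circ$, or $u^T$ is a random function on $[0,T]$ and $u\in\mathcal H_2^\circ$. Vectors converge coordinatewise.*

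*(i) Convergence is linear and implies $\|u^T\|\to\|u\|$ in probability. It is unaffected by changes of norm $o_P(1)$. Every element of $\mathcal H_i^\circ$ is a limit, $1\rightsquigarrow1$, and $(\beta_a)_a\rightsquigarrow\beta$.*

*(ii) If $u^T\rightsquigarrow u$ is vector-valued and $\varphi$ is Lipschitz, then $\varphi(u^T)\rightsquigarrow\varphi(u)$.*

*(iii) If $y^T\rightsquigarrow y$ and $v^T\rightsquigarrow v$, then $Xy^T\rightsquigarrow\mathcal Xy$ and $X^*v^T\rightsquigarrow\mathcal X^*v$.*

*(iv) $z^T\rightsquigarrow z$, $\lambda_1^T\rightsquigarrow\lambda_1$ and $X^*dN_1^T\rightsquigarrow\mathcal X^*dN_1$.*

By (i) and polarization, inner products converge. Together with (ii), this gives convergence of empirical distributions in the 2-Wasserstein distance.

### A.1 Proof of Proposition 1

Let $\mathcal P$ be the projection of $\mathcal H_1$ onto the span of the entries of $\beta$, acting coordinatewise on vectors. Put $c_0=1+\|C(0)\|\sup h'$. Let $\mathcal D$ be the compact convex set of $(\Sigma,f,\Gamma,\Lambda)$ such that $f\in(\mathcal P\mathcal H_1)^m$ and
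$$0\preceq\Sigma\preceq c_1I,\qquad\|f\|\le c_1,\qquad 0\preceq\Gamma\preceq c_0I,\qquad 0\preceq\Lambda\preceq(\gamma/\alpha)I.$$
The constant $c_1$ is chosen below. We define a set-valued map of $\mathcal D$ into itself.

*The block equation.* Let $b\in\mathcal H_1^m$ minimize
$$\mathbb E\big[\rho(b)+\tfrac12(b-\mathcal Pb)^\top\Gamma(b-\mathcal Pb)+\langle f-g,b\rangle\big].$$
By strong convexity, $b$ is unique and continuous in the parameters. Its optimality condition is (4) with $A\beta=\Gamma\mathcal Pb-f$.

The minimizer in (4) is the gradient of a convex function of $A\beta+g$, and it is $1/\alpha$-Lipschitz. Apply Gaussian integration by parts with covariance $\Sigma+\varepsilon I$, and let $\varepsilon\downarrow0$ along a subsequence. This gives a matrix $\Lambda'$ such that
$$0\preceq\Lambda'\preceq(\gamma/\alpha)I,\qquad \Lambda'\Sigma=\gamma\,\mathbb E[bg^\top]. \tag{8}$$

*The time equation.* The function $R$ is even, integrable and positive definite. Convolution with $R$ is therefore a bounded positive semidefinite operator on $\mathcal H_2$. For $w\in\mathcal H_2$, put
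$$\eta=\mu+\langle\theta,z\rangle+\mathcal Gb+R*dN_1-R^{1/2}w,$$
$$J(\mu,\theta,w)=\mathbb E H(\eta)-\mathbb E[(\mu+\langle\theta,z\rangle)\lambda_1]+\tfrac\alpha2\|\theta\|^2+\tfrac12\|w\|^2. \tag{9}$$
This function is strictly convex. The number $\mathbb E\lambda_1$ is interior to the range of $h$, so $H$ lies above two lines of slopes $\mathbb E\lambda_1\pm\varepsilon$. Hence $J$ is coercive.

The optimality conditions for $J$ are $w=R^{1/2}h(\eta)$ and (6), which are equivalent to (5) and (6). After a small change of $(b,\Lambda)$, the old minimizer has a small gradient. Lemma 2 thus shows that $\eta$ is continuous in $(b,\Lambda)$. Define
$$\Sigma'=[\psi,\psi],\qquad f'=\mathcal P\mathcal G^*\{h(\eta)-\lambda_1\}. \tag{10}$$
Since $h$ is bounded, both are bounded by a constant $c_1$ that does not depend on the parameters.

*The matrix $\Gamma'$.* We claim that some $\Gamma'$ satisfies
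$$0\preceq\Gamma'\preceq c_0I,\qquad \Gamma'(b-\mathcal Pb)=(I-\mathcal P)\mathcal G^*\{h(\eta)-\lambda_1\}. \tag{11}$$
The term $\lambda_1$ contributes nothing, because it is independent of $\mathcal Gy$ whenever $\mathcal Py=0$.

Let $\Phi(b)=\min J$, regarded as a function of $b\in\mathcal H_1^m$. It is convex. Keeping $(\mu,\theta,w)$ fixed gives
$$\Phi(b+y)\le\Phi(b)+\langle\mathcal G^*h(\eta),y\rangle+c_0\|y\|^2/2.$$
Thus $\nabla\Phi(b)=\mathcal G^*h(\eta)$, and this gradient is $c_0$-Lipschitz.

Let $O$ be an orthogonal map of $\mathcal H_1$ that fixes the entries of $\beta$. The family $\mathcal GO$ has the same law as $\mathcal G$, generates the same $\sigma$-field and gives the same circuit. Hence $\Phi(Ob)=\Phi(b)$.

For $e\in\ker\mathcal P$, define $Ue=\mathbb E[be]$ and $Ve=\mathbb E[\nabla\Phi(b)e]$ in $\mathbb R^m$. Differentiating along rotations in the plane of $e$ and $e'$ gives $\langle Ue,Ve'\rangle=\langle Ue',Ve\rangle$. Now let $O$ be the reflection in a unit vector $e$. We have $\nabla\Phi(Ob)=O\nabla\Phi(b)$, so the standard inequality
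$$\|\nabla\Phi(b)-\nabla\Phi(Ob)\|^2\le c_0\langle\nabla\Phi(b)-\nabla\Phi(Ob),\,b-Ob\rangle$$
becomes $\|Ve\|^2\le c_0\langle Ue,Ve\rangle$.

Therefore $Q=U^*V$ is symmetric, has finite rank, and satisfies $V^*V\preceq c_0Q$. Let $Q^+$ be its pseudoinverse and put $\Gamma'=VQ^+V^*$. Then $0\preceq\Gamma'\preceq c_0I$ and $\Gamma'U=VQ^+Q=V$, which is (11).

*The fixed point.* Map $(\Sigma,f,\Gamma,\Lambda)$ to the set of all quadruples satisfying (8), (10) and (11). The values are nonempty convex subsets of $\mathcal D$. The graph is closed because $b$ and $\eta$ are continuous. Kakutani's theorem gives a fixed point. There, $\mathcal G^*\{h(\eta)-\lambda_1\}=f+\Gamma(b-\mathcal Pb)=\Gamma b-A\beta$, so (7) holds. ∎

### A.2 Proof of Proposition 2

**Step 1: trees.** For centered random variables $x_e$ with all moments, Wick products are defined by ${:}x_\emptyset{:}=1$ and
$$x_e\,{:}x_E{:}={:}x_{E\cup\{e\}}{:}+\sum_{\emptyset\ne F\subset E}\operatorname{cum}(x_e,x_F)\,{:}x_{E\setminus F}{:}\,. \tag{12}$$
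The diagram formula (Giraitis and Surgailis, 1986) states that
$$\mathbb E\prod_l{:}x_{E_l}{:}=\sum_\pi\prod_{F\in\pi}\operatorname{cum}(x_F).$$
The sum is over partitions of the disjoint union of the $E_l$ with no part inside a single $E_l$. We call such partitions *admissible*.

A *tree* $\sigma$ is a finite rooted tree whose vertices alternate between time vertices and block vertices, with the following decorations.

- A block vertex carries a weight $w$ that is a polynomial in $\beta$. At index $a$, its value is $w(\beta_a)$.
- A time vertex carries a weight $w$ that is a bounded measurable function of $\Pi$. At index $t$, it is evaluated on $\Pi$ shifted by $t$.
- An edge $e$ carries a label $(i,s)\in[m]\times\mathbb R$. If its ends have indices $a$ and $t$, its value is $x_e=x_{a,i}(t+s)$.

Let $\varpi$ denote counting measure on $[n]$, or $n/T$ times Lebesgue measure on $[0,T]$. Both have mass $n$. For a tree with edge set $E$, define a function of the root index by
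$$\sigma^T=n^{-|E|/2}\int\prod_vw_v\ {:}x_E{:}\prod_{v\ne\text{root}}\varpi(dv).$$

Define $\sigma^\infty$ recursively. A *branch* is a root edge, with label $(i,s)$, together with the subtree $\sigma'$ below it. Associate with it a Gaussian variable:
$$\big(\mathcal G(\mathbf e_i\sigma'^\infty)\big)(s)\ \text{ at a time root},\qquad \mathcal K_i\big(\sigma'^\infty(\cdot-s)\big)\ \text{ at a block root}.$$
Here $\mathbf e_i$ is the $i$th coordinate vector. Then $\sigma^\infty$ is the root weight times the Wick product of the branch variables. The root weight is independent of these variables.

If $\sigma$ has a time root, shifting its root weight and the lags of its root edges by $u$ gives a tree $\sigma_u$. It satisfies $\sigma_u^T(t)=\sigma^T(t+u)$ and $\sigma_u^\infty=\sigma^\infty(u)$.

**Step 2: moments.** We show that, for trees with the same type of root,
$$\frac1n\int\prod_{l=1}^k\sigma_l^T\,d\varpi\ \longrightarrow\ \mathbb E\prod_{l=1}^k\sigma_l^\infty\qquad\text{in }L^2. \tag{13}$$

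Glue the trees at their roots, and let $q$ be the total number of edges. Take the expectation given $\Pi$ by the diagram formula. For a partition $\pi$, form a quotient multigraph by merging the edges of each part into one edge, identifying their time ends and their block ends. Let $V(\pi)$ be its number of vertices.

By Lemma 1(a), each quotient vertex contributes one free index, so the term of $\pi$ is
$$O\big(n^{V(\pi)-1-q/2}\big). \tag{14}$$
The quotient is connected and $\pi$ has no singletons. Hence $V(\pi)\le|\pi|+1\le q/2+1$. Only pairings whose quotient is a tree can contribute to the limit, and we call them *good*.

For a good pairing, the integral factors over the quotient vertices. A block vertex gives an empirical mean of weights, which converges by Assumption 1(3). A time vertex gives, up to $o(1)$, a time average of a bounded stationary function of $\Pi$, which converges by the ergodic theorem. So each good term converges boundedly in probability to a constant.

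The conditional variance involves only partitions that connect two copies of the glued tree. Their quotients have at most $q+1$ vertices, and the normalization is $n^{-2-q}$. The variance is therefore $O(1/n)$. The same count with the root fixed gives $\sup_{T,t}\mathbb E\,\sigma^T(t)^2<\infty$.

To identify the limit, we use the following property of a good pairing.

> **(F)** Deleting a pair $\{e,e'\}$ leaves a middle component and two outer components. The edges of the middle component are paired among themselves. So are the edges of the path between $e$ and $e'$.

Indeed, the image of the pair cuts the quotient tree into two sides. The middle component maps into one side and both outer components map into the other, which proves the first claim. The path maps to a closed walk in a tree. Such a walk uses each edge an even number of times, which proves the second.

Consider an admissible good pairing and a root edge $e$. The path from $e$ to its partner lies inside one $\sigma_l$, so it is empty by (F). Thus root edges are paired with root edges of other factors. By (F) again, the two subtrees below a pair, glued at their roots, carry an admissible good pairing of their own. Conversely, any such choices give an admissible good pairing.

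We now use induction on $q$. A pair of branches $(i,s,\sigma')$ and $(i',s',\sigma'')$ contributes
$$C_{ii'}(s-s')\,\mathbb E[\sigma'^\infty\sigma''^\infty]\qquad\text{or}\qquad\gamma\int C_{ii'}(u+s-s')\,\mathbb E[\sigma'^\infty(u)\sigma''^\infty(0)]\,du$$
at a time root or a block root, respectively. These are the covariances of the branch variables. The root contributes the mean of the product of its weights. The total is the Gaussian diagram formula for the right side of (13), which proves (13).

**Step 3: proof of (i) and (ii).** A *tree polynomial* $P$ is a finite linear combination of trees with the same type of root. Let $\mathcal H_i^\circ$ be the closure of the corresponding elements $P^\infty$. Write $u^T\rightsquigarrow u$ if, for every $\varepsilon>0$, some $P$ satisfies
$$\|u-P^\infty\|<\varepsilon,\qquad\limsup_T\,\mathbb P(\|u^T-P^T\|>\varepsilon)<\varepsilon.$$
Property (i) follows from (13). To realize a given $u\in\mathcal H_i^\circ$ as a limit, choose $P_k^\infty\to u$ and set $u^T=P^T_{k(T)}$, with $k(T)\to\infty$ slowly enough. The definition also shows that a sequence converges if it can be approximated, in the same sense, by convergent sequences.

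For (ii), it is enough to treat a vector $P$ of tree polynomials. Let $Y$ list their root weights and branches, each regarded as a tree. Then $P^\infty=Q_0(Y^\infty)$ for a polynomial $Q_0$, and (13) gives $\|P^T-Q_0(Y^T)\|\to0$.

The coordinates of $Y^\infty$ are bounded or Gaussian. Its law is therefore determined by its moments, and polynomials are dense in its $L^2$ space. By (13), empirical averages of continuous functions of $Y^T$ with polynomial growth converge in probability.

Choose a polynomial $Q_1$ with $\|(\varphi\circ Q_0-Q_1)(Y^\infty)\|<\varepsilon$. The same bound then holds for $Y^T$ with probability tending to one. By Hermite expansion, $Q_1(Y^\infty)=P_1^\infty$ for a tree polynomial $P_1$, and $\|P_1^T-Q_1(Y^T)\|\to0$ by (13). This proves (ii).

**Step 4: proof of (iii).** By Lemma 1(b), it suffices to treat a single tree. Let $\sigma$ have a block root with weight $w$. Attach a new time root of weight one by an edge $e$ with label $(i,0)$, and call the result $\sigma_+$. By (12), $X(\mathbf e_i\sigma^T)$ equals $\sigma_+^T$ plus one term for each nonempty set $F$ of edges of $\sigma$. By definition, $\sigma_+^\infty=\mathcal G(\mathbf e_i\sigma^\infty)$.

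Expand the expected squared norm of the term of $F$ on two glued copies of $\sigma_+$. The partitions that occur contain $\{e\}\cup F$ and its copy, and no other part lies inside one copy. By (14), the term is negligible unless $F=\{e'\}$ and a good pairing exists. In that case (F) forces the middle component between $e$ and $e'$ to have no edges. So $\sigma$ has exactly one branch $(i',s,\sigma')$, and $e'$ is its root edge.

The one remaining term is
$$\Big(\frac1n\sum_aw(\beta_a)\Big)\frac nT\int_0^TC_{ii'}(t-t'-s)\,\sigma'^T(t')\,dt'.$$
The uniform second moment bound lets us extend the integral to $\mathbb R$ with a negligible error. The term then becomes an integral of the shifted trees $\sigma'_u$. By (13) and dominated convergence, its mean squared distance from any $P^T$ converges to the squared distance between $P^\infty$ and
$$\gamma\,\mathbb E[w]\int C_{ii'}(-u-s)\,\sigma'^\infty(u)\,du\in\mathcal H_2^\circ .$$
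By (3), this element is $\mathcal K^*(\mathbf e_i\sigma^\infty)$. If $\sigma$ does not have exactly one branch, then $\mathcal K^*(\mathbf e_i\sigma^\infty)=0$, because Gaussian Wick products of different degrees are orthogonal. Hence $X(\mathbf e_i\sigma^T)\rightsquigarrow\mathcal X(\mathbf e_i\sigma^\infty)$.

For a tree with a time root, apply the same expansion to $(X^*\sigma^T)_i$. The enlarged tree has limit $\mathcal K_i\sigma^\infty$. A further term survives only when $\sigma$ has one branch. Its limit is $\mathbb E[w]\,C_{ii'}(-s)\sigma'^\infty$, which equals $(\mathcal G^*\sigma^\infty)_i$. In all other cases $\mathcal G^*\sigma^\infty=0$. This proves (iii).

**Step 5: proof of (iv).** Let $dM=dN_1-\lambda_1dt$. For $\delta\in(0,1)$, put $v_\delta(t)=\lambda_1(t)+\delta^{-1}M(t,t+\delta]$, and define $M^T$ and $v_\delta^T$ in the same way.

Let $U(\Pi,\zeta)$ be one of $z_l(0)$, $\lambda_1(0)$ and $v_\delta(0)$, viewed as a function of the noise and the input. It is dominated by a square-integrable function of $\Pi$. For every $\varepsilon>0$ there are $K$ and $c$ such that all inputs $\zeta,\zeta'$ independent of $\Pi$ satisfy
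$$\mathbb E|U(\Pi,\zeta)-U(\Pi,\zeta')|^2\le\varepsilon+c\,\mathbb E\Big[\|\zeta(0)-\zeta'(0)\|+\int_{-K}^K\|\zeta(t)-\zeta'(t)\|\,dt\Big]. \tag{15}$$
To see this, take $K$ so large that $\Pi$ is very likely to have a gap of length $L$ in $(-K,-K/2)$, and events before $-K/2$ contribute little to $z(0)$. After the first such gap, the two circuits agree until their first different thinning decision. That decision occurs at rate at most $c\|\zeta(t)-\zeta'(t)\|$. The dominating function controls $U$ on the exceptional events, and (15) follows.

The inputs $\zeta^T$ and $\zeta$ have bounded variances and are continuous in $L^2$, uniformly in $T$. By (15), we may replace each by a step function determined by its vector $y$ of values on a fine grid in $[-K,K]$ containing $0$.

Take a fine Lipschitz partition of unity $(\varphi_r)$ on a large compact set of such vectors, with centers $y_r$. Apply (15) again, and truncate each $U(\Pi,y_r)$ to a bounded function $w_r(\Pi)$. This approximates $U$ in $L^2$ by the finite sum $\sum_rw_r(\Pi)\varphi_r(y)$, uniformly in $T$ and in the limit. By stationarity, the same bound holds for the time-averaged error.

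Each $\zeta_l^T(\cdot+s)$ is a tree polynomial with limit $\zeta_l(s)$. Property (ii) now gives $z^T\rightsquigarrow z$, $\lambda_1^T\rightsquigarrow\lambda_1$ and $v_\delta^T\rightsquigarrow v_\delta$.

Next, Fubini's theorem gives
$$\int_0^Tx_a\,(v_\delta^Tdt-dN_1^T)=\int_0^{T+\delta}\Big\{\frac1\delta\int_{(s-\delta,s)\cap[0,T]}x_a(t)\,dt-x_a(s)1_{\{s\le T\}}\Big\}dM^T(s).$$
The integrand is predictable. The martingale isometry and the $L^2$ continuity of $x_a$ give
$$\lim_{\delta\to0}\limsup_T\,\mathbb E\|X^*v_\delta^T-X^*dN_1^T\|^2=0.$$
The same calculation in (3) gives $\mathcal Kv_\delta\to\mathcal K\,dN_1$. Also $\mathcal G^*v_\delta=\mathcal G^*\lambda_1$, because the increments of $M$ have mean zero given the Gaussian processes. Apply (iii) to $v_\delta^T$ and let $\delta\to0$. ∎

### A.3 Proof of Theorem 1

Take any solution of (4)–(7). Since $\Sigma=[\psi,\psi]$, we can choose $\mathcal K$ with $\mathcal K\psi=-g$, using the remaining normal variables on the orthogonal complement.

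For $v\in\mathcal H_2$, split $\mathcal K_iv$ into a linear function of $g$ and a part independent of $(\beta,g)$. The second equation in (7) gives $\mathbb E[b\,\mathcal K_iv]=\gamma^{-1}\Lambda\,\mathbb E[g\,\mathcal K_iv]$. Therefore
$$\langle\mathcal K^*b,v\rangle=-\gamma^{-1}\sum_{i,i'}\Lambda_{ii'}[v,\psi]_{ii'}=-\mathbb E[v\,(R*\psi)],$$
and so $\mathcal Xb=\mathcal Gb-R*\psi$. Using (4), (5) and the last equation in (7), we obtain
$$\eta=\mu+\langle\theta,z\rangle+\mathcal Xb,\qquad s:=-\mathcal X^*\psi=A\beta+g-\Gamma b\in\partial\rho(b). \tag{16}$$

It follows that $b$ is a fixed point of the map
$$y\mapsto\operatorname{prox}_{\varepsilon\rho}\big[y-\varepsilon\mathcal X^*h(\mu+\langle\theta,z\rangle+\mathcal Xy)+\varepsilon\mathcal X^*dN_1\big].$$
For small $\varepsilon$, the gradient step is nonexpansive, and the proximal map contracts by the factor $(1+\varepsilon\alpha)^{-1}$. By Proposition 2, the map preserves $(\mathcal H_1^\circ)^m$. Hence $b$ belongs to that space, and so does $s$.

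Choose $s^T\rightsquigarrow s$ and put $b^T=\nabla\rho^*(s^T)$, where $\rho^*$ is the convex conjugate. The map $\nabla\rho^*$ is Lipschitz, so $b^T\rightsquigarrow b$. Also $s_a^T\in\partial\rho(b_a^T)$. Let
$$\eta^T=\mu+\langle\theta,z^T\rangle+Xb^T,\qquad\text{so that}\qquad\eta^T\rightsquigarrow\eta.$$

We check that (2) has a subgradient of norm $o_P(1)$ at $(\mu,\theta,b^T)$. Its $b$ component is
$$X^*h(\eta^T)-X^*dN_1^T+s^T\rightsquigarrow0.$$
In the $\mu$ and $\theta$ components, replacing $dN_1^T$ by $\lambda_1^Tdt$ costs $O_P(T^{-1/2})$, and the $\ell_1$ term is $O(n^{-1/2})$. These components therefore tend to zero by (6).

By Lemmas 1(b) and 2, the minimizer exists and is unique with probability tending to one. It lies within $o_P(1)$ of $(\mu,\theta,b^T)$. Hence $\hat b\rightsquigarrow b$, $\hat\eta\rightsquigarrow\eta$ and $\hat s\rightsquigarrow s$. With (16), this proves (a)–(c).

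For (d), pass to a subsequence along which (a) and (b) hold almost surely, and condition on the training data. Proposition 2 applies unchanged when $\beta_a$ has an extra bounded column that does not enter (1). Apply it to the new recording, taking this column to be $\hat b_a$ clipped at a fixed level. The resulting predictor converges, jointly with the circuit, to $\eta_0$ with $b$ clipped at the same level.

Lemma 1(b), part (b) and the Lipschitz property of $H$ allow the clipping level to tend to infinity. The martingale part of the new loss is $O_P(T^{-1/2})$, and (d) follows. ∎

### A.4 Proof of Theorem 2

Theorem 1(b) implies $\max_a|\hat b_a|^2/n\to0$. It remains to find a negative coordinate of $\theta$. Here $N_1$ is Poisson with rate $\nu=h(\mu_1)>0$, and $\xi=\mathcal Gb$ is independent of the circuit.

We first show that $\Lambda>0$. Let $F_\psi$ be the spectral measure of $\psi$. The spectral measure of $dN_1$ dominates $\nu/(2\pi)$ times Lebesgue measure, while that of $h(\eta)$ has mass at most $h_{\max}^2$. For bounded Borel sets $I$, the triangle inequality gives
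$$F_\psi(I)^{1/2}\ge(\nu|I|/2\pi)^{1/2}-h_{\max}.$$
The Fourier transform $\hat C$ is a positive multiple of $|\hat\kappa|^2$. It is positive almost everywhere, because $\hat\kappa$ is analytic and nonzero. Thus $\Sigma=\gamma\int\hat C\,dF_\psi>0$. Since $b=\operatorname{sign}(g)(|g|-\tau)_+/(\alpha+\Gamma)$, equation (7) gives $0<\Lambda\le\gamma/\alpha$.

Keep $b$ and $\Lambda$ fixed, and minimize $J$ in (9) subject to $\theta=0$. The minimizer satisfies
$$\eta^\circ=\mu^\circ+\xi+R*\{dN_1-h(\eta^\circ)\,dt\},\qquad\mathbb Eh(\eta^\circ)=\nu. \tag{17}$$
At this point the derivative of $J$ in $\theta_l$ is $G_l=\operatorname{Cov}(z_l,h(\eta^\circ))$. It suffices to show that every $G_l$ is positive. The unconstrained minimum is then strictly smaller, and convexity gives $\langle G,\theta\rangle<0$.

Let $D_s$ denote the increment caused by adding a point to $N_1$ at time $s$. Square-integrable functions $F,F'$ of $N_1$ satisfy
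$$\operatorname{Cov}(F,F')=\nu\int\mathbb E\big[\mathbb E(D_sF\mid\mathcal F_{s-})\,\mathbb E(D_sF'\mid\mathcal F_{s-})\big]\,ds, \tag{18}$$
where $\mathcal F_{s-}$ is the past of $N_1$ (Last and Penrose, 2017, Chapter 20). By Assumption 2, $F_l=\mathbb E[z_l(0)\mid N_1]$ has $D_sF_l\ge0$, with strict inequality for $s\in(-\epsilon,0)$.

*The exponential kernel.* Here $R(u)=re^{-|u|}$ for some $r>0$. Put $k=\sup h'$ and $\tilde R=(I+kR)^{-1}R$. Its Fourier multiplier is $2r/(1+2rk+\omega^2)$. So $\tilde R$ is convolution with a strictly positive function of integral less than $1/k$. Equation (17) becomes
$$\eta^\circ=(I+kR)^{-1}(\mu^\circ+\xi)+\tilde R*dN_1+\tilde R*\{k\eta^\circ-h(\eta^\circ)\}.$$

The function $u\mapsto ku-h(u)$ is nondecreasing and $k$-Lipschitz. Iteration from zero therefore converges geometrically in $L^2$, and hence almost surely. By induction, each iterate after the start is a function of $(\xi,N_1)$ whose increment $D_s$ at time zero is at least $\tilde R(s)$. By the Mecke formula, almost sure convergence persists after adding a point at almost every $s$. Thus $D_s\eta^\circ(0)\ge\tilde R(s)>0$.

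Given $N_1$, the variables $z_l$ and $\eta^\circ$ are independent. Applying (18) to $F_l$ and $\mathbb E[h(\eta^\circ)\mid N_1]$ gives $G_l>0$.

*Small $\gamma$.* Let $\gamma\to0$. Then $\Sigma=O(\gamma)$ and $\Lambda=O(\gamma)$, so $\xi\to0$ and $\eta^\circ-\mu^\circ\to0$ in $L^2$. The second equation in (17) gives $\mu^\circ\to\mu_1$. Since $h'$ is bounded and continuous,
$$\Lambda^{-1}\{h(\eta^\circ)-h(\mu^\circ+\xi)\}\to h'(\mu_1)\,C*(dN_1-\nu\,dt)\qquad\text{in }L^2.$$
The process $\xi$ is independent of $z_l$, so
$$G_l/\Lambda\to h'(\mu_1)\operatorname{Cov}(F_l,C*dN_1).$$
This limit is positive by (18), because $C\ge0$ and $C>0$ on $(-\epsilon,\epsilon)$. ∎

### A.5 Ancillary Results

**Lemma 1.** *Under Assumption 1:*

*(a) The process $x_a$ has all moments and is continuous in $L^2$. For every $k\ge2$,*
$$|\operatorname{cum}(x_{a_1,i_1}(t_1),\dots,x_{a_k,i_k}(t_k))|\le c_k\,1_{\{a_1=\dots=a_k\}}\exp\{-(\max_jt_j-\min_jt_j)/c_k\}.$$

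*(b) $\|X\|=O_P(1)$.*

*Proof.* Domination by the Poisson noise gives the moments. Together with continuity of translations of $\kappa$ in $L^1\cap L^2$, it gives continuity in $L^2$.

Let $x_a^{[\ell]}(t)$ be the conditional expectation of $x_a(t)$ given its noise on $(t-\ell,t)$. Except with exponentially small probability, that noise has a gap of length $L$ in $(t-\ell,t-\ell/2)$. It then determines all events in $(t-\ell/2,t)$. With the decay of $\kappa$, this gives
$$\|x_a(t)-x_a^{[\ell]}(t)\|_{L^k}\le c_ke^{-\ell/c_k}.$$

Let $\ell$ be the largest gap between the ordered times $t_j$. Replace the variables after that gap by their versions $x^{[\ell]}$. They become independent of the earlier variables, so the cumulant vanishes. Hölder's inequality bounds the change in the cumulant. Independence of the blocks completes (a).

For (b), fix a coordinate $i$ and write $x_{a,i}=\sum_{\ell\ge1}\Delta_{a,\ell}$, where $\Delta_{a,\ell}=x_{a,i}^{[\ell]}-x_{a,i}^{[\ell-1]}$ and $x^{[0]}=0$. For each $s\in[0,\ell)$, the matrix
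$$Z^{\ell,s}=\big(\Delta_{a,\ell}(s+j\ell)\big)_{0\le j\le T,\ a\le n}$$
has independent, identically distributed, centered entries.

For such a matrix, Latała (2005) bounds $\mathbb E\|Z\|$ by a universal multiple of
$$\max_j\Big(\sum_a\mathbb EZ_{ja}^2\Big)^{1/2}+\max_a\Big(\sum_j\mathbb EZ_{ja}^2\Big)^{1/2}+\Big(\sum_{j,a}\mathbb EZ_{ja}^4\Big)^{1/4}.$$
The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) gives $\mathbb E\|Z\|^2\le c\{(\mathbb E\|Z\|)^2+\mathbb E\max Z_{ja}^2\}$. Hence $\mathbb E\|Z^{\ell,s}\|^2\le cT\|\Delta_{1,\ell}\|_{L^4}^2$.

The part of $X$ built from $\Delta_{\cdot,\ell}$ has squared norm at most $T^{-1}\int_0^\ell\|Z^{\ell,s}\|^2ds$. Its expected norm is therefore at most $c\sqrt\ell\,e^{-\ell/c}$. Summing over $\ell$ and $i$ proves (b). ∎

**Lemma 2.** *Let $\mathsf P$ be a probability measure, $f\in L^2(\mathsf P)$ and $r\in\mathbb R$. Let $Z$ be an operator from a Hilbert space into $L^2(\mathsf P)$, and let $\Psi$ be continuous and $\alpha_0$-strongly convex. Put*
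$$F(\mu,y)=\mathsf PH(\mu+f+Zy)-r\mu+\Psi(y).$$
*For all $K$ and $\delta\in(0,1]$ there is $\varepsilon>0$, depending only on $K,\delta,\alpha_0$ and $h$, with the following property. Suppose that $\|Z\|\le K$, that $\|\mu_0+f+Zy_0\|\le K$, and that $F$ has a subgradient of norm at most $\varepsilon$ at $(\mu_0,y_0)$. Then $F$ has a unique minimizer, and it lies within $\delta$ of $(\mu_0,y_0)$.*

*Proof.* Put $\eta=\mu_0+f+Zy_0$ and $W(u)=H(\eta+u)-H(\eta)-h(\eta)u$. The function $W$ is nonnegative and $h_{\max}$-Lipschitz. Since $\mathsf P(|\eta|\le2K)\ge3/4$, every constant $|u|\le1$ satisfies
$$\mathsf PW(u)\ge cu^2,\qquad c=\tfrac38\min_{|t|\le2K+1}h'(t)>0.$$
On the sphere $u^2+\|y\|^2=\delta^2$, we therefore have
$$F(\mu_0+u,y_0+y)-F(\mu_0,y_0)\ge-\varepsilon\delta+\tfrac{\alpha_0}2\|y\|^2+\big(cu^2-h_{\max}K\|y\|\big)_+ .$$
The sum of the last two terms is a positive continuous function of $\|y\|\in[0,\delta]$. For small $\varepsilon$, the right side is thus positive on the whole sphere.

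By weak lower semicontinuity, $F$ attains its minimum over the ball. By convexity this is a global minimum, and by strict convexity it is unique. ∎
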